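# HYBRID TRANSFER UNDER DYNAMICS SHIFT: A SHORT PROOF FROM HOEFFDING'S LEMMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy trained on data from one environment may have to act in another. The hybrid transfer guarantee of Anonymous (2026, Theorem 1) bounds the resulting loss of pessimistic policy optimization by two transfer moduli and an optimization term. We prove this theorem, with the same constants, from two observations: the last iterate gives each action probability at most one, and the critic's state values telescope along any trajectory. Hoeffding's lemma is the only auxiliary result. The same lemma establishes the statistical event that the theorem assumes, at both the slow and the fast rate, through a single one-sided estimate. We also give short proofs of that paper's certification and model-selection bounds.

## 1 INTRODUCTION

Offline data constrain a critic through the Bellman equations of the environment that produced them. When the dynamics change, a critic that fits the data can violate the equations of the new environment. Anonymous (2026) measures the worst such violation by a transfer modulus. The main theorem of that paper shows that this modulus controls the target loss of an exponential-weights policy optimizer.

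The original proof has four lemmas. They bound a critic's value error, restate that bound through the modulus, split the value gap by exchanging two backup operators, and control the policy updates with a relative-entropy potential. Two further lemmas, each a two-sided concentration bound, calibrate the confidence sets.

We work with the centered critic throughout. It has mean zero under the current policy, so Hoeffding's lemma bounds the normalizer of each update. The same centering lets one identity evaluate both the comparator and the iterate. This note contains three results.

1. *The transfer guarantee.* Theorem 1 is the original theorem, for every comparator and every rule for selecting critics. Appendix A proves it in three displays.
2. *Calibration.* Proposition 2 derives both clauses of the validity event, at both rates, from one lower tail. It needs no upper tail, no variance bound for the excess loss, and no Bernstein inequality.
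3. *Online bounds.* Corollary 3 and Theorem 4 recover the regret bounds in Theorems 2 and 5 of the original paper. The proof of Theorem 1 does not depend on them.

Table 1: Ingredients of the transfer guarantee.

| Step | Anonymous (2026) | Standard route | This note |
|---|---|---|---|
| Policy updates | Lemma 12 | Mirror-descent regret theorem | A probability is at most one, (A.1) |
| Value gap | Lemmas 10, 11, 14 | Generalized performance difference lemma | One telescoping sum, (A.2) |
| Validity event | Lemmas 15, 16 | Two-sided Bernstein bounds | One lower tail, (B.1) |

**Related work.** Transfer moduli originate with Hanneke & Kpotufe (2024). The optimizer is a form of the pessimistic actor-critic methods of Xie et al. (2021) and Zanette et al. (2021), who analyze each critic as the value function of an auxiliary MDP. The shortest earlier route we know combines a generalized performance difference lemma with a per-state regret theorem (Jiang & Xie, 2025; Li et al., 2026). That route descends from Even-Dar et al. (2009), Cai et al. (2020), and Shani et al. (2020).

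Each of our devices has a precedent. Inequality (A.1) is the weight argument of Freund & Schapire (1997) and Cesa-Bianchi & Lugosi (2006, Theorem 2.2), written for normalized weights. Identity (A.2) is the telescoping behind reward shaping (Ng et al., 1999) and the performance difference lemma (Kakade & Langford, 2002), with an arbitrary baseline as in Cheng et al. (2020). Exponential moments of excess squared losses appear in Russo & Van Roy (2013) and, for Bellman residuals, in Dann et al. (2021). Theorem 4 follows the last-play argument of Pacchiano et al. (2020).

We therefore claim a shorter proof with fewer tools, not a new principle. Against the standard route, the deterministic part keeps the same two underlying facts and obtains each by a direct calculation. The statistical part removes whole steps.

## 2 SOURCE DATA AND TARGET PERFORMANCE

**Environments.** The source and target MDPs share a state space, a finite action set $\mathcal A$, a horizon $H$, an initial law $\rho$, and rewards $r_h(s,a)\in[0,1]$. Their kernels are $P_{\mathrm{src},h}$ and $P_{\mathrm{tar},h}$. We take $|\mathcal A|\ge2$, since otherwise every policy is optimal. The data are $n$ independent source episodes from a policy $\mu$.

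Write $\mathbb E_\nu$ for expectation over a target trajectory of policy $\nu$. Inside it, a stage-$h$ function is evaluated at $(s_h,a_h)$. The target value is $J(\nu)=\mathbb E_\nu\sum_h r_h$, and $\pi^\star$ maximizes it.

**Critics.** A critic $f\in\mathcal F$ has components $f_h$ with values in $[0,H-h+1]$, and $f_{H+1}=0$. Let $\mathcal F_h$ be the set of stage-$h$ components, and put $f_h(s,\pi)=\sum_a\pi_h(a|s)f_h(s,a)$. For $\mathcal M\in\{\mathrm{src},\mathrm{tar}\}$, define

$$
\mathcal T^\pi_{\mathcal M,h}f=r_h+P_{\mathcal M,h}f_{h+1}(\cdot,\pi),
\qquad
\mathcal E^{\nu,\pi}_{\mathcal M}(f)_h=\mathbb E_{d^\nu_{\mathcal M,h}}\big[(f_h-\mathcal T^\pi_{\mathcal M,h}f)^2\big],
\tag{1}
$$

where $d^\nu_{\mathcal M,h}$ is the law of $(s_h,a_h)$ under $\nu$ in $\mathcal M$.

Fix, before seeing the data, a class $\Pi$ containing every policy the algorithm can produce. The policy closure of Anonymous (2026) is one such class.

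**Assumption 1 (Realizability and completeness).** *In each environment $\mathcal M$ and for each $\pi\in\Pi$, the action-value function $Q^\pi_{\mathcal M}$ lies in $\mathcal F$, and $\mathcal T^\pi_{\mathcal M,h}f\in\mathcal F_h$ for all $f\in\mathcal F$ and all $h$.*

**Definition 1 (Transfer modulus).** *Let $\mathcal F^\pi(\epsilon)=\{f\in\mathcal F:\max_h\mathcal E^{\mu,\pi}_{\mathrm{src}}(f)_h\le\epsilon\}$. With $\sup\emptyset=0$, set*

$$
\delta_h^{\nu|\pi}(\epsilon)=\sup_{f\in\mathcal F^\pi(\epsilon)}\mathcal E^{\nu,\pi}_{\mathrm{tar}}(f)_h,
\qquad \delta_h^\pi=\delta_h^{\pi|\pi}.
\tag{2}
$$

## 3 THE TRANSFER GUARANTEE AND ITS CALIBRATION

For given $f,\pi,h$, let $\widehat L(g)$ be the average over the source episodes of $\big(g(s_h,a_h)-r_h-f_{h+1}(s_{h+1},\pi)\big)^2$. The corrected empirical residual (Antos et al., 2008) and the confidence set are

$$
\widehat{\mathcal E}^\pi(f)_h=\widehat L(f_h)-\inf_{g\in\mathcal F_h}\widehat L(g),
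\qquad
\widehat{\mathcal F}^\pi(\beta)=\Big\{f\in\mathcal F:\max_h\widehat{\mathcal E}^\pi(f)_h\le\beta\Big\}.
\tag{3}
$$

The optimizer starts from the uniform policy $\pi^1$. At iteration $t$ it picks $f^t\in\widehat{\mathcal F}^{\pi^t}(\beta)$ and sets

$$
\pi^{t+1}_h(a|s)\propto\pi^t_h(a|s)\,e^{\eta f^t_h(s,a)}.
\tag{4}
$$

The original algorithm picks a minimizer of $\mathbb E_{s\sim\rho}f_1(s,\pi^t)$; we allow any choice. The output $\widehat\pi$ draws $t$ uniformly from $\{1,\dots,T\}$ and follows $\pi^t$. The *validity event* is

$$
Q^\pi_{\mathrm{src}}\in\widehat{\mathcal F}^\pi(\beta)\subseteq\mathcal F^\pi(\epsilon_{\mathrm{off}})
\qquad\text{for all }\pi\in\Pi.
\tag{5}
$$

**Theorem 1 (Hybrid transfer guarantee; Anonymous, 2026).** *Suppose (5) holds with probability at least $1-\delta$, and run $T$ iterations with $\eta=H^{-1}\sqrt{8\log|\mathcal A|/T}$. On (5), and so with probability at least $1-\delta$, every policy $\nu$ satisfies*

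$$
J(\nu)-J(\widehat\pi)\le\frac1T\sum_{t=1}^T\sum_{h=1}^H\Big[\sqrt{\delta_h^{\nu|\pi^t}(\epsilon_{\mathrm{off}})}+\sqrt{\delta_h^{\pi^t}(\epsilon_{\mathrm{off}})}\Big]+H^2\sqrt{\frac{\log|\mathcal A|}{2T}}.
\tag{6}
$$

**Reading the bound.** The case $\nu=\pi^\star$ is the original statement. Neither $\mathcal F$ nor the state space has to be finite. The optimization term has a direct explanation. An action starts with probability $1/|\mathcal A|$, and once the critics are centered, all $T$ normalizations together cost at most another factor $|\mathcal A|$. Its centered scores therefore cannot sum to more than $2\log|\mathcal A|/\eta$.

Theorem 1 takes the validity event as a hypothesis, as the original does. The next result supplies it.

**Proposition 2 (One-sided calibration).** *Let $\mathcal F$ and $\Pi$ be finite and satisfy Assumption 1. Put $\iota=\log(H|\mathcal F|^2|\Pi|/\delta)$ and fix $\lambda\in(0,1]$. With probability at least $1-\delta$, for all $f,\pi,h$,*

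$$
(1-\lambda)\,\mathcal E^{\mu,\pi}_{\mathrm{src}}(f)_h\le\widehat{\mathcal E}^\pi(f)_h+\frac{H^2\iota}{\lambda n},
\qquad
\widehat{\mathcal E}^\pi(Q^\pi_{\mathrm{src}})_h\le\frac{H^2\iota}{\lambda n}.
\tag{7}
$$

*Consequently, (5) holds with probability at least $1-\delta$ under either choice:*

- *(a) $\beta\ge H^2\sqrt{\iota/n}$ and $\epsilon_{\mathrm{off}}=\beta+2H^2\sqrt{\iota/n}$;*
- *(b) $\beta\ge2H^2\iota/n$ and $\epsilon_{\mathrm{off}}=2\beta+4H^2\iota/n$.*

*The lower bounds on $\beta$ are needed only for the membership in (5), not for the inclusion.*

**Reading the bound.** These are the radii of Lemmas 15 and 16 in the original paper, with explicit constants. They differ only in the choice of $\lambda$. Appendix B gives the proof and its extension to infinite classes.

## 4 ONLINE GUARANTEES

Here $T$ counts target episodes, and $\mathrm{Regret}(T)$ is the sum of $J(\pi^\star)-J(\pi)$ over the policies deployed in them.

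### 4.1 Certified blocks

Fix $1\le w\le T$ and divide the episodes into $K=\lceil T/w\rceil$ blocks of length $w$, the last possibly shorter. Block $k$ deploys $\pi^k$, with $\pi^1$ uniform. After block $k<K$, seek a critic in $\widehat{\mathcal F}^{\pi^k}(\beta)$ whose residual (3), computed on that block, is at most $\gamma\ge0$ at every stage. If one exists, call the block *certified* and apply (4) with $\eta=H^{-1}\sqrt{8\log|\mathcal A|/K}$. Otherwise keep the policy and count a *fallback*.

Put $\iota_w=\log(HK|\mathcal F|^2/\delta)$ and

$$
\bar\gamma=\min\big\{\gamma+2H^2\sqrt{\iota_w/w},\ \ 2\gamma+4H^2\iota_w/w\big\}.
$$

Let $\widetilde\delta^{\,k}_h$ be the supremum defining $\delta_h^{\pi^\star|\pi^k}(\epsilon_{\mathrm{off}})$, restricted to critics with $\max_j\mathcal E^{\pi^k,\pi^k}_{\mathrm{tar}}(f)_j\le\bar\gamma$.

**Corollary 3 (Certification).** *Let $\mathcal F$ be finite and satisfy Assumption 1, and let (5) have probability at least $1-\delta$. Write $N_{\mathrm{fb}}$ for the number of fallbacks. With probability at least $1-2\delta$,*

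$$
\mathrm{Regret}(T)\le w\sum_{k\text{ certified}}\sum_h\Big[\sqrt{\widetilde\delta^{\,k}_h}+\sqrt{\min\{\delta_h^{\pi^k}(\epsilon_{\mathrm{off}}),\bar\gamma\}}\Big]+H^2\sqrt{wT\log|\mathcal A|}+wH(N_{\mathrm{fb}}+1).
$$

**Reading the bound.** The original slow and fast test radii give $\bar\gamma\le2\gamma$ and $\bar\gamma\le3\gamma$, respectively. These are the tolerances in Theorem 2 and Corollary 3 of that paper, and the bound is nondecreasing in $\bar\gamma$.

### 4.2 Choosing among learners

Give each of $M\ge2$ learners a candidate bound $R_i(t)=\min\{Ht,\epsilon_it+c_i\sqrt t\}$, with $\epsilon_i\ge0$ and $c_i>0$. Let $t_i$ be its play count and $\widehat U_i$ its average return, and put $b=H\sqrt{2\log(2MT/\delta)}$. The master plays each learner once and thereafter plays an active learner minimizing $R_i(t_i)$. After each episode from the $M$th on, it deactivates $i$ if some active $j$ has

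$$
\widehat U_j-\widehat U_i>R_i(t_i)/t_i+b/\sqrt{t_i}+b/\sqrt{t_j}.
\tag{8}
$$

Learner $i$ is *well specified* if its regret $\mathrm{Reg}_i(t)$ over its own first $t$ episodes is at most $R_i(t)$ at every count reached.

**Theorem 4 (Adaptation).** *With probability at least $1-\delta$, for every well-specified learner $*$ and $c=\min_{i\ne*}c_i$,*

$$
\mathrm{Regret}(T)\le M\big(R_*(T)+H\big)+2\Big(1+\frac b{c_*}\Big)\epsilon_*T+2b\sqrt{MT}+2c_*(c_*+2b)\Big(\frac MH+\frac{\sqrt{MT}}c\Big).
$$

**Reading the bound.** In the original Theorem 5, the source copies have $c_i=2H^2\sqrt{\log|\mathcal A|}$. The online learner has slope zero and coefficient $c_{\mathrm{on}}\ge H$, up to a logarithmic factor.

- For a source copy, the last term is $\widetilde O(MH^3+H^3\sqrt{MT})$.
- For the online learner, it is $\widetilde O(Mc_{\mathrm{on}}^2/H+c_{\mathrm{on}}^2\sqrt{MT}/H^2)$.

This gives both displayed bounds of that theorem, since the online bound is trivial when $R_{\mathrm{on}}(T)=HT$. The condition $T\ge MH^2$ is not needed. We do not reprove the separate criterion for a source copy to be well specified.

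## 5 CONCLUSION

The hybrid transfer guarantee follows from a lower bound on the last iterate and one telescoping sum. Hoeffding's lemma gives that lower bound and also calibrates the confidence sets. The source environment enters the proof of the guarantee only at the last step, where target residuals are bounded by the moduli.

## ORGANIZATION OF THE APPENDIX

Appendix A is the entire proof of the main theorem. Appendix B treats calibration, and Appendix C treats the online bounds.

## A PROOF OF THE TRANSFER GUARANTEE

**Lemma 5 (Hoeffding, 1963).** *If $X$ has mean zero and lies in an interval of length $H$, then $\mathbb Ee^{uX}\le e^{u^2H^2/8}$ for all real $u$.*

*Proof.* The function $\psi(u)=\log\mathbb Ee^{uX}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of a tilted law on the same interval, so $\psi''\le H^2/4$. Integrate twice. □

*Proof of Theorem 1.* Define the critic's state value, its centered score, and its target residual by

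$$v^t_h=f^t_h(\cdot,\pi^t),\qquad A^t_h=f^t_h-v^t_h,\qquad e^t_h=f^t_h-r_h-P_{\mathrm{tar},h}v^t_{h+1}.$$

Replacing $f^t_h$ by $A^t_h$ leaves the update (4) unchanged. Since $A^t_h(s,\cdot)$ has mean zero under $\pi^t_h(\cdot|s)$, Lemma 5 bounds the new normalizer by $e^{\eta^2H^2/8}=|\mathcal A|^{1/T}$. Hence, for all $h,s,a$,

$$
1\ \ge\ \pi^{T+1}_h(a|s)\ \ge\ |\mathcal A|^{-2}\exp\Big(\eta\sum_tA^t_h(s,a)\Big).
\tag{A.1}
$$

Thus $\sum_tA^t_h\le2\log|\mathcal A|/\eta=H\sqrt{T\log|\mathcal A|/2}$ everywhere.

Every policy $\nu$ has $\mathbb E_\nu[P_{\mathrm{tar},h}v^t_{h+1}]=\mathbb E_\nu[v^t_{h+1}]$, so

$$
\mathbb E_\nu\sum_h(A^t_h-e^t_h)=\mathbb E_\nu\sum_h(r_h+v^t_{h+1}-v^t_h)=J(\nu)-\mathbb E_{s\sim\rho}v^t_1(s).
\tag{A.2}
$$

Subtract the case $\nu=\pi^t$, in which each $A^t_h$ has mean zero. Summing over $t$ and using (A.1) gives

$$
\sum_t\big[J(\nu)-J(\pi^t)\big]\le H^2\sqrt{\frac{T\log|\mathcal A|}2}+\sum_{t,h}\big(\mathbb E_{\pi^t}e^t_h-\mathbb E_\nu e^t_h\big).
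\tag{A.3}
$$

On (5), each $f^t$ exists and belongs to $\mathcal F^{\pi^t}(\epsilon_{\mathrm{off}})$. For $\sigma\in\{\nu,\pi^t\}$, definition (2) therefore gives $(\mathbb E_\sigma e^t_h)^2\le\mathbb E_\sigma[(e^t_h)^2]\le\delta_h^{\sigma|\pi^t}(\epsilon_{\mathrm{off}})$. Insert this in (A.3) and divide by $T$. □

**Remark 1.** Inequality (A.3) holds for arbitrary critics. It also holds for a run stopped after $m\le T$ updates, with sums over $t\le m$, because the normalizers still multiply to at most $|\mathcal A|$. For $H=1$ and $r=0$ it is exactly the classical regret bound for exponential weights, so any proof of (A.3) also proves that bound.

## B PROOF OF THE CALIBRATION

*Proof of Proposition 2.* Fix $f,\pi,h$ and $g\in\mathcal F_h$, and put $g^\star=\mathcal T^\pi_{\mathrm{src},h}f$. For one source episode, set

$$
D=(g-g^\star)(s_h,a_h),\qquad \xi=r_h+f_{h+1}(s_{h+1},\pi)-g^\star(s_h,a_h).
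$$

Then $\widehat L(g)-\widehat L(g^\star)$ is the average of $n$ independent copies of $Z=D^2-2D\xi$. Given $(s_h,a_h)$, the noise $\xi$ has mean zero and lies in an interval of length $H$. With $x=D^2/H^2\in[0,1]$, Lemma 5 gives

$$
\mathbb E\big[e^{-\lambda Z/H^2}\mid s_h,a_h\big]\le e^{-(\lambda-\lambda^2/2)x}\le1-\lambda(1-\lambda)x.
$$

The last step uses $e^{-u}\le1-u+u^2/2$ at $u=(\lambda-\lambda^2/2)x\ge0$, together with $u^2\le\lambda^2x$. Taking expectations yields $\mathbb Ee^{-\lambda Z/H^2}\le\exp\big(-\lambda(1-\lambda)\mathbb E[D^2]/H^2\big)$. By independence and Markov's inequality, except with probability $e^{-\iota}$,

$$
\widehat L(g)-\widehat L(g^\star)\ \ge\ (1-\lambda)\,\mathbb E[D^2]-\frac{H^2\iota}{\lambda n}.
\tag{B.1}
$$

A union bound makes (B.1) simultaneous in $(f,\pi,h,g)$ with probability at least $1-\delta$. Both inequalities in (7) now follow.

- Take $g=f_h$. Completeness gives $g^\star\in\mathcal F_h$, so the left side of (B.1) is at most $\widehat{\mathcal E}^\pi(f)_h$. Also $\mathbb E[D^2]=\mathcal E^{\mu,\pi}_{\mathrm{src}}(f)_h$.
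- Take $f=Q^\pi_{\mathrm{src}}$, so that $g^\star=f_h$. Then (B.1) gives $\widehat L(f_h)-\widehat L(g)\le H^2\iota/(\lambda n)$ for every $g\in\mathcal F_h$.

For (b), set $\lambda=1/2$. For (a), set $\lambda=\sqrt{\iota/n}$ and use $\mathcal E^{\mu,\pi}_{\mathrm{src}}(f)_h\le H^2$. If $\iota>n$, then (a) holds surely, because all empirical and population residuals are at most $H^2$. □

**Remark 2 (Infinite classes).** Inequality (B.1) does not use Assumption 1, and it depends on $(f,\pi)$ only through $v=f_{h+1}(\cdot,\pi)$. Choose sup-norm $(H/n)$-nets inside $\mathcal F_h$ and inside the set of these functions $v$. Suppose they give $N$ triples $(h,g,v)$ in total. Moving to the nets changes each of $\widehat L(g)$, $\widehat L(g^\star)$, and $\mathbb E[D^2]$ by at most $4H^2/n$. Proposition 2 thus holds with $\iota=\log(N/\delta)+12$.

## C PROOFS OF THE ONLINE GUARANTEES

*Proof of Corollary 3.* Given the past, a tested block consists of $w$ independent target episodes from the fixed policy $\pi^k$. Apply the inclusion in Proposition 2 to these episodes, with policy class $\{\pi^k\}$, radius $\gamma$, and failure probability $\delta/K$. Use whichever of (a) and (b) attains $\bar\gamma$; this choice does not depend on the data. With probability at least $1-\delta$, every accepted critic then satisfies $\max_h\mathcal E^{\pi^k,\pi^k}_{\mathrm{tar}}(f^k)_h\le\bar\gamma$. On (5) it also lies in $\mathcal F^{\pi^k}(\epsilon_{\mathrm{off}})$, so

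$$
(\mathbb E_{\pi^\star}e^k_h)^2\le\widetilde\delta^{\,k}_h,
\qquad
(\mathbb E_{\pi^k}e^k_h)^2\le\min\{\delta_h^{\pi^k}(\epsilon_{\mathrm{off}}),\bar\gamma\}.
$$

The certified blocks form a run of at most $K$ updates. By Remark 1, inequality (A.3) applies to them with $K$ in place of $T$. Multiply it by $w$ and use $wK\le2T$. Each of the other $N_{\mathrm{fb}}+1$ blocks costs at most $wH$. □

*Proof of Theorem 4.* The Azuma–Hoeffding inequality states that a sum of $t$ martingale differences bounded by $H$ exceeds $b\sqrt t$ in absolute value with probability at most $2e^{-b^2/(2H^2)}=\delta/(MT)$. Apply it to each learner's centered returns, padded with zeros after its last play. With probability at least $1-\delta$, for all learners and all counts reached,

$$
\big|\widehat U_i-J(\pi^\star)+\mathrm{Reg}_i(t_i)/t_i\big|\le b/\sqrt{t_i}.
\tag{C.1}
$$

Regrets are nonnegative, so on this event (8) never removes a well-specified learner $*$.

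Consider $i\ne*$ played at least twice. Let $t$ and $k$ be the counts of $i$ and $*$ just before the last play of $i$. The selection rule gives $R_i(t)\le R_*(k)\le R_*(T)$. Since (8) did not remove $i$ against $j=*$, the bound (C.1) gives

$$
\mathrm{Reg}_i(t)\le R_*(T)+2b\sqrt t+\epsilon_*t+(c_*+2b)\,t/\sqrt k.
$$

Either $\epsilon_*k\ge c_*\sqrt k$, or $R_i(t)\le R_*(k)\le2c_*\sqrt k$. In both cases, using $R_i(t)\ge\min\{Ht,c\sqrt t\}$,

$$
\frac t{\sqrt k}\le\frac{\epsilon_*t}{c_*}+\frac{2c_*t}{R_i(t)}\le\frac{\epsilon_*t}{c_*}+2c_*\Big(\frac1H+\frac{\sqrt t}c\Big).
$$

Substitute this and sum over $i$. The counts $t$ sum to at most $T$, and their square roots sum to at most $\sqrt{MT}$. Finally, add $H$ for each learner's last play and $R_*(T)$ for learner $*$. □
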